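# Sharp Error Accumulation for Controlled-Flow Filters under Arbitrary Observation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential filter feeds each approximate analysis into the next forecast, so small systematic errors may build up. Li, Zhao and Li excluded this for their ensemble controlled-flow filter by assuming that the exact filter is uniformly exponentially stable. We assume only a one-sided Doeblin condition on the dynamics, with constant $\delta$, and allow every observation mechanism. If each cycle commits a total-variation error $\varepsilon$, we prove that the worst-case mean error over all times is, up to universal factors,

$$
\min\Big\{1,\ \frac{\varepsilon\log^*(1/\delta)}{\delta}+\frac{\varepsilon^2}{\delta^3}\Big\},
$$

where $\log^*$ is the iterated logarithm. The critical local accuracy is therefore $\delta^{3/2}$. The upper bound needs local accuracy only on average over simulated observations. For the likelihood-free controlled-flow filter, this lets the excess log-loss of the learned energy replace a uniform gradient bound and a Poincaré inequality. Finite-state examples give the matching lower bound.

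***Keywords:*** data assimilation, ensemble filtering, filter stability, error propagation, Doeblin condition

## 1 Introduction

Data assimilation reconstructs the state of an evolving system from a dynamical model and indirect measurements. Outside a few special models, the Bayesian update must be approximated. The approximation is repeated at every observation time and is often biased. A learned control, a surrogate likelihood or a time discretization can err in the same direction in every cycle.

We study how such errors accumulate. Our starting point is the ensemble controlled-flow filter (EnCF) of Li, Zhao and Li [1], designed for sensors that are non-smooth, many-to-one or known only through a simulator. Their main theorem bounds the global error by a multiple of the largest local error, provided that the exact filter contracts at a uniform exponential rate. This hypothesis involves both the dynamics and the sensor. It can fail even for a uniformly ergodic finite chain observed through three symbols.

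Our approach takes the observations to be generated by the model and measures the error in the mean. The central quantity is the time that an approximate filter needs to recover after losing the state. We show that this time controls the amplification of local errors, and we compute its worst-case order.

The paper makes four contributions.

1. **Non-accumulation without a stability assumption.** Under a Doeblin condition with constant $\delta$, local errors of size $\varepsilon$ cause a mean error of at most $C\Lambda\varepsilon$ at all times, where
$$
\Lambda=\frac{\log^*(1/\delta)}{\delta}+\frac{\varepsilon}{\delta^3}. \tag{1}
$$
The constant $C$ is universal and the sensor is arbitrary (Theorem 4.7).
2. **Sharpness.** Both terms in (1), including the iterated logarithm, are necessary (Theorem 4.8).
3. **A smaller constant under the original hypothesis.** Under the stability assumption of [1], the amplification factor $C_{\rm stab}/(1-\varrho)$ improves in the mean to order $\log(16C_{\rm stab})/(1-\varrho)$ for small local errors (Corollary 4.4).
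4. **A one-step bound in terms of log-loss.** For EnCF with a mixture forecast, we bound the local error without a Poincaré inequality, a score-variance bound or uniform accuracy of the energy gradient (Proposition 4.1).

Here $\log^*t$ is the number of natural logarithms needed to bring $t$ to a value at most $1$.

## 2 Background and related work

Consider a hidden Markov model on standard Borel spaces,

$$
X_0\sim\pi_0,\qquad X_k\sim P_k(X_{k-1},\cdot),\qquad Y_k\sim G_k(X_k,\cdot).
$$

The kernels $G_k$ need not have densities. Let $\mathcal F_k=\sigma(Y_{1:k})$, and let $\pi_k$ be the analysis law of $X_k$ given $\mathcal F_k$. Then $\pi_k=\Phi_k(\pi_{k-1})$, where $\Phi_k$ applies $P_k$ and conditions on $Y_k$. We fix measurable versions of these maps and write $\Phi_{k\to l}=\Phi_l\circ\cdots\circ\Phi_{k+1}$. Total variation takes values in $[0,1]$, and $|r|$ denotes the mass of a nonnegative measure $r$.

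For approximate analysis laws $\hat\pi_k$, the local error is

$$
e_k=\mathrm{TV}\big(\hat\pi_k,\Phi_k(\hat\pi_{k-1})\big).
$$

Theorem 4.9 of [1] assumes, on an invariant class containing all laws involved, that

$$
\mathrm{TV}(\Phi_{k\to l}\nu,\Phi_{k\to l}\nu')\le C_{\rm stab}\,\varrho^{\,l-k}\,\mathrm{TV}(\nu,\nu'),\qquad k\le l, \tag{2}
$$

with $C_{\rm stab}\ge1$ and $0<\varrho<1$. It concludes that

$$
\mathrm{TV}(\hat\pi_l,\pi_l)\le C_{\rm stab}\varrho^{\,l}\,\mathrm{TV}(\hat\pi_0,\pi_0)+\frac{C_{\rm stab}}{1-\varrho}\max_{k\le l}e_k. \tag{3}
$$

This route goes back to Del Moral and Guionnet [2] and Le Gland and Oudjane [3], who derive stability from two-sided mixing bounds. Stability of the exact filter is also known under weaker mixing [4] and under a joint Dobrushin condition on dynamics and sensor [5]. For particle methods, results beyond strong mixing include time-average consistency [6], tightness of asymptotic variances [7] and a recent perturbation theory for Feynman–Kac models [8]. Liu et al. [9] avoid the amplification caused by conditioning by changing the analysis target.

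The work closest to our argument concerns belief tracking. Boyen and Koller [10] show that prediction contracts relative entropy and that conditioning does not increase it on average. Their bound is uniform in time and holds for any sensor. However, their local error is a log-density ratio integrated against the true filter, which can be infinite when $e_k$ is arbitrarily small. McAllester and Singh [11] treat total-variation errors and obtain a bound that grows linearly in time. Even-Dar, Kakade and Mansour [12] control accumulation through the informativeness of the sensor.

We seek a bound that holds at once for biased total-variation errors, arbitrary sensors and unlimited horizons. Ideas from [10] and [11] serve as ingredients. The new part is the analysis of how a perturbed filter regains a state to which it assigns little or no mass.

## 3 The ensemble controlled-flow filter

We first specify the accuracy required of a general approximate filter, and then describe the version of EnCF to which we apply it.

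### 3.1 Approximate filters

The random seed used in cycle $k$ can be appended to $Y_k$ without changing the exact filter. We therefore regard an approximate filter as an initial law $\hat\pi_0$ together with measurable maps $y_{1:k}\mapsto\hat\pi_k$.

Such a filter defines its own law $\hat{\mathbb P}$ for the observations: given the past, $Y_k$ has law $\hat\pi_{k-1}P_kG_k$. Let $\hat{\mathbb E}_{k-1}$ denote integration against this conditional law.

**Definition 3.1 (Local accuracy).** An approximate filter is *$\varepsilon$-accurate* if $\hat{\mathbb E}_{k-1}e_k\le\varepsilon$ for every $k$ and every history $y_{1:k-1}$.

A bound $e_k\le\varepsilon$ holding almost surely along the real data is enough for our purposes. Indeed, switching to exact updates at its first violation gives an $\varepsilon$-accurate filter with the same output almost surely. The exact filter started from any law is $\varepsilon$-accurate for every $\varepsilon$. The definition is also preserved when we fix a history and restart the clock.

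The global error is

$$
d_k=\mathbb E\,\mathrm{TV}(\hat\pi_k,\pi_k),
$$

where the expectation is under the true model.

### 3.2 The controlled flow for a mixture forecast

Let the state space be $\mathbb R^n$. In cycle $k$, draw $x^{(1)},\dots,x^{(N)}$ independently from $\hat\pi_{k-1}$ and set

$$
\mu^N=\frac1N\sum_{j=1}^NP_k(x^{(j)},\cdot).
$$

We use the memoryless base flow of [1] with terminal law $\mu^N$. This mixture is familiar from fully adapted particle filters [13]. It replaces the atomic forecast ensemble, whose exact tilt is at distance one from every law with a density.

If $P_k(x,\cdot)=\mathcal N(F_k(x),s^2I)$, the base drift remains explicit. For interpolation coefficients $\alpha_\tau,\beta_\tau$, it uses the score of

$$
\frac1N\sum_j\mathcal N\big(\alpha_\tau F_k(x^{(j)}),(\beta_\tau^2+\alpha_\tau^2s^2)I\big).
$$

The energy is $E_\phi(x;y)=-\log g_\phi(y\mid x)$, where $g_\phi$ is the positive density of a kernel $G_\phi$ fitted to simulated pairs before the new observation is used. Its excess log-loss is

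$$
\mathcal R(\phi)=\int D_{\rm KL}\big(G_k(x,\cdot)\,\|\,G_\phi(x,\cdot)\big)\,\mu^N(dx).
$$

This vanishes when the true likelihood is used.

Let $u^\star_\phi$ be the optimal control for $E_\phi$ and $u_\theta$ the learned control. Write $\hat{\mathbb Q}$ for the path law under $u_\theta$, with noise schedule $\sigma$, and put

$$
\|g\|_{\hat{\mathbb Q}}=\frac12\Big(\mathbb E_{\hat{\mathbb Q}}\int_0^1\sigma(\tau)^{-2}\|g(Z_\tau,\tau)\|^2d\tau\Big)^{1/2}.
$$

The output $\hat\pi_k=\hat{\mathbb Q}^{\rm EM}_1$ is the terminal law of the Euler–Maruyama scheme.

## 4 Theory

We begin with the error of a single cycle, then reduce its propagation to a recovery property, and finally establish that property. Throughout, $c$ and $C$ denote positive universal constants.

We repeatedly use the following inequality. If $\Gamma=p(dy)\mu_y(dx)$ and $\Gamma'=p'(dy)\mu'_y(dx)$ are probability measures, then

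$$
\int\mathrm{TV}(\mu_y,\mu'_y)\,p(dy)\le\mathrm{TV}(\Gamma,\Gamma')+\mathrm{TV}(p',p)\le2\,\mathrm{TV}(\Gamma,\Gamma'). \tag{4}
$$

### 4.1 Local accuracy and one-step error decomposition

**Proposition 4.1 (One-step error).** Suppose that $P_k$ has a density $p_k(x,z)\le\bar p(z)$ with $C_{\rm env}=\int\bar p<\infty$. Assume, as in [1], that $u^\star_\phi$ steers the base flow to the law proportional to $e^{-E_\phi}\mu^N$, and that Girsanov's theorem applies to $u_\theta$ and $u_\phi^\star$. Then

$$
\hat{\mathbb E}_{k-1}e_k\le\sqrt{\frac{C_{\rm env}}N}+\sqrt{2\hat{\mathbb E}_{k-1}\mathcal R(\phi)}+\hat{\mathbb E}_{k-1}\Big[\|u_\theta-u^\star_\phi\|_{\hat{\mathbb Q}}+\mathrm{TV}(\hat{\mathbb Q}^{\rm EM}_1,\hat{\mathbb Q}_1)\Big]. \tag{5}
$$

*Proof.* Put $\mu=\hat\pi_{k-1}P_k$, and let $\pi^\phi\propto e^{-E_\phi}\mu^N$. Fix the seed and apply (4) to the joint laws $\mu\otimes G_k$ and $\mu^N\otimes G_\phi$. With Pinsker's inequality, this gives

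$$
\int\mathrm{TV}\big(\Phi_k(\hat\pi_{k-1}),\pi^\phi\big)\,d(\mu G_k)\le2\,\mathrm{TV}(\mu,\mu^N)+\sqrt{2\mathcal R(\phi)}.
$$

The density $\mu^N(z)$ has mean $\mu(z)$ and variance at most $\bar p(z)\mu(z)/N$. Hence

$$
2\hat{\mathbb E}_{k-1}\mathrm{TV}(\mu,\mu^N)\le N^{-1/2}\int\sqrt{\bar p\,\mu}\le\sqrt{C_{\rm env}/N}.
$$

As in [1, Lemma 4.4], Girsanov's theorem and Pinsker's inequality give $\mathrm{TV}(\hat{\mathbb Q}_1,\pi^\phi)\le\|u_\theta-u_\phi^\star\|_{\hat{\mathbb Q}}$. The triangle and Jensen inequalities finish the proof. ∎

Compared with [1, Theorem 4.7], the base-drift residual has become an explicit sampling term, and the energy enters only through its excess log-loss. The control and discretization terms are of the same kind as there.

### 4.2 Error propagation and recovery

This subsection requires no assumption on the model. For a finite measure $\kappa$, let $\mathbb P^\kappa$ and $\mathbb E^\kappa$ refer to the model started from $\kappa$. Both are linear in $\kappa$, while $\Phi_{0\to k}\kappa$ means the filter started from $\kappa/|\kappa|$. Let $\Gamma_k^\kappa$ be the distribution of $(Y_{1:k},X_k)$ under $\mathbb P^\kappa$, and set

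$$
\hat\Gamma_k=\hat{\mathbb P}(dy_{1:k})\,\hat\pi_k(dx).
$$

The first lemma is a localized form of the linear-growth estimate of [11].

**Lemma 4.2 (Finite horizons).** Consider an $\varepsilon$-accurate filter with $\hat\pi_0=\nu$. For decreasing events $A_t\in\mathcal F_t$, there is a nonnegative measure $r$ such that

$$
1_{A_k}\Gamma_k^\nu\le1_{A_k}\hat\Gamma_k+r,\qquad |r|\le\varepsilon\sum_{t=0}^{k-1}\hat{\mathbb P}(A_t). \tag{6}
$$

In particular,

$$
\mathrm{TV}(\Gamma^\nu_k,\hat\Gamma_k)\le k\varepsilon,\qquad
\mathbb E^\nu\mathrm{TV}(\Phi_{0\to k}\nu,\hat\pi_k)\le2k\varepsilon,\qquad
d_k\le2d_0+2k\varepsilon. \tag{7}
$$

*Proof.* Define a law $H_t$ for $(Y_{1:k},X_k)$ by drawing $(Y_{1:t},X_t)$ from $\hat\Gamma_t$ and continuing with the model. Then $H_0=\Gamma_k^\nu$ and $H_k=\hat\Gamma_k$.

In the constructions of both $H_t$ and $H_{t+1}$, the record $Y_{1:t+1}$ has law $\hat{\mathbb P}$. Given this record, $X_{t+1}$ has law $\Phi_{t+1}\hat\pi_t$ in the first and $\hat\pi_{t+1}$ in the second. The continuations agree. Thus, for $0\le\varphi\le1$,

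$$
(H_t-H_{t+1})(1_{A_k}\varphi)\le\hat{\mathbb E}[1_{A_t}e_{t+1}]\le\varepsilon\hat{\mathbb P}(A_t).
$$

Summing proves (6). For (7), take every $A_t$ to be the whole space, and use (4) and $\mathrm{TV}(\Gamma_k^{\pi_0},\Gamma_k^\nu)\le d_0$. ∎

The next result turns recovery to a fixed accuracy into a bound linear in $\varepsilon$.

**Proposition 4.3 (Recovery criterion).** Consider an $\varepsilon$-accurate filter and an integer $m\ge1$. Suppose that, for every time $k$, every history and all probability laws $\kappa,\nu$ at time $k$,

$$
\mathbb E^\kappa\mathrm{TV}(\Phi_{k\to k+m}\kappa,\hat\pi_{k+m})\le\tfrac18,\qquad
\mathbb E^\kappa\mathrm{TV}(\Phi_{k\to k+m}\kappa,\Phi_{k\to k+m}\nu)\le\tfrac18. \tag{8}
$$

Here the model is restarted from $X_k\sim\kappa$. Then, for all $l\geq 0$,

$$
d_l\le2^{1-\lfloor l/m\rfloor}d_0+4m\varepsilon. \tag{9}
$$

*Proof.* Condition on $\mathcal F_k$, and abbreviate $\Phi=\Phi_{k\to k+m}$. Write

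$$
\kappa=\pi_k\wedge\hat\pi_k,\qquad\pi_k=\kappa+r,\qquad\hat\pi_k=\kappa+r',\qquad\Delta=|r|=|r'|=\mathrm{TV}(\pi_k,\hat\pi_k).
$$

Terms involving a zero measure are omitted below.

Let $z_\kappa,z_r$ be the densities of the next $m$ observations under $\mathbb P^\kappa,\mathbb P^r$, relative to a common measure. Bayes' rule gives $\Phi\pi_k=(z_\kappa\Phi\kappa+z_r\Phi r)/(z_\kappa+z_r)$. By (8),

$$
\mathbb E^\kappa\mathrm{TV}(\Phi\kappa,\Phi\pi_k)
=\int\frac{z_\kappa z_r}{z_\kappa+z_r}\mathrm{TV}(\Phi\kappa,\Phi r)
=\mathbb E^r\mathrm{TV}(\Phi r,\Phi\pi_k)\le\frac\Delta8.
$$

The same argument with $r'$ gives $\mathbb E^\kappa\mathrm{TV}(\Phi\kappa,\Phi\hat\pi_k)\le\Delta/8$. Since $\kappa\le\hat\pi_k$, (7) gives $\mathbb E^\kappa\mathrm{TV}(\Phi\hat\pi_k,\hat\pi_{k+m})\le2m\varepsilon$. Therefore

$$
\mathbb E^\kappa\mathrm{TV}(\Phi\pi_k,\hat\pi_{k+m})\le\Delta/4+2m\varepsilon.
$$

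Comparing both laws with $\Phi r$ and using (8) gives

$$
\mathbb E^r\mathrm{TV}(\Phi\pi_k,\hat\pi_{k+m})\le\Delta/4.
$$

Adding and averaging yields $d_{k+m}\le d_k/2+2m\varepsilon$. For $k<m$, (7) gives $d_k\le2d_0+2m\varepsilon$. Iteration proves (9). ∎

**Corollary 4.4 (Uniformly stable filters).** Suppose that (2) holds for all laws and all observation records, and that $e_k\le\varepsilon\le(1-\varrho)/(16C_{\rm stab})$ for every $k$ and every record. If $d_0=0$, then

$$
\sup_l d_l\le4\Big\lceil\frac{\log(16C_{\rm stab})}{1-\varrho}\Big\rceil\varepsilon.
$$

*Proof.* Let $m$ be the displayed ceiling, so that $C_{\rm stab}\varrho^m\le1/16$. Inequality (3), restarted at time $k$, gives the first part of (8). Inequality (2) gives the second. ∎

### 4.3 The sharp multi-step estimate

We now drop (2) and impose a condition on the dynamics alone.

**Assumption 4.5 (Doeblin condition).** There are $\delta\in(0,1/2]$ and probability measures $\lambda_k$ such that $P_k(x,\cdot)\ge\delta\lambda_k$ for all $k$ and $x$.

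Under this assumption, the state is redrawn from $\lambda_k$ with probability $\delta$ in each cycle. We call this a *regeneration*.

**Proposition 4.6 (Recovery time).** Let Assumption 4.5 hold, let $\varepsilon>0$, and define $\Lambda$ by (1). If $\Lambda\varepsilon\le c$, there is an integer $1\le m\le C\Lambda$ for which every $\varepsilon$-accurate filter satisfies (8).

The proof is in Appendix A. It tracks a factor $R$ for which the relevant part of the true law is dominated by $R\hat\pi_k$. One regeneration gives $R$ of order $1/\delta$. An attempt lasting about $1/\delta$ cycles then brings $R$ below a small multiple of $\delta/\varepsilon$, with probability at least $c\min\{1,\delta^2/\varepsilon\}$. From there, each further regeneration replaces $R$ by a power of $\log R$.

**Theorem 4.7 (Multi-step filtering error).** Under Assumption 4.5, for arbitrary observation kernels and every $\varepsilon$-accurate filter,

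$$
d_l\le4e^{-l/(C\Lambda)}d_0+C\Big(\frac{\varepsilon\log^*(1/\delta)}{\delta}+\frac{\varepsilon^2}{\delta^3}\Big),\qquad l\ge0. \tag{10}
$$

*Proof.* If $0<\Lambda\varepsilon\le c$, combine Propositions 4.3 and 4.6. If $\Lambda\varepsilon>c$, use $d_l\le1$ and take $C\ge1/c$. The case $\varepsilon=0$ follows by taking a limit. ∎

**Theorem 4.8 (Sharpness).** Let $\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$. There are a time-homogeneous finite-state model satisfying Assumption 4.5, with three observation values, and an approximate filter such that $d_0=0$, $e_k\le\varepsilon$ for every $k$ and every record, and

$$
\liminf_{l\to\infty}d_l\ge c\min\{1,\Lambda\varepsilon\}.
$$

We prove this in Section 5.

For EnCF, (10) holds with any $\varepsilon$ that bounds the right side of (5) over cycles and histories. As an example, let $P_k(x,\cdot)=\mathcal N(F_k(x),s^2I)$ with $\|F_k\|\le b$. Then $C_{\rm env}<\infty$, and $\|z-F\|^2\le2\|z\|^2+2\|F\|^2$ shows that

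$$
P_k(x,\cdot)\ge2^{-n/2}e^{-b^2/s^2}\,\mathcal N(0,s^2I/2).
$$

Thus Assumption 4.5 holds, although one-step two-sided mixing fails whenever $F_k$ is nonconstant. The time-$t$ flow of the double-well drift in [1] is such a map $F_k$, since each coordinate is bounded by $(1-e^{-8t})^{-1/2}$.

## 5 Extremal examples

Two examples with a common design prove Theorem 4.8. In both, a rare observation makes the filter lose the state, and a false explanation of the later observations delays its recovery.

### 5.1 Model and filter configuration

The state is a triple $(z,a,y)$. The mode $z$ is either $g$ or one of finitely many *false modes*, and $a$ is a bit. The sensor reports $y\in\{\text{silence},\text{click},\text{alarm}\}$.

Each mode has a click probability $\rho(z)\le1/2$, with $\rho(g)=0$. Put $\vartheta=\varepsilon/2$. A transition proceeds as follows.

- With probability $\delta$, the mode becomes $g$ and the output is a click.
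- Otherwise, if $a=1$, the mode is unchanged and the output is an alarm.
- In the remaining case, the output is a click with probability $\rho(z)$ and silence otherwise. The mode $g$ stays fixed. A false mode moves to a false mode determined by itself and the output.

In every case the new bit is an independent Bernoulli$(\vartheta)$ variable. The first branch verifies Assumption 4.5.

Start both filters from the regeneration law. The true mode is then always $g$. The observations are independent, with click probability $\delta$ and alarm probability $\vartheta'=(1-\delta)\vartheta\ge\varepsilon/4$.

After each exact update, the approximate filter changes the mode on $\{a=1\}$ to a fixed false mode $b_{\rm in}$. This costs at most $\vartheta$ in total variation. All three observations always have positive predictive probability, so every update is defined.

Let $\omega_k=\hat\pi_k(z=g\mid a=0)$. Then $\mathrm{TV}(\hat\pi_k,\pi_k)\ge1-\omega_k$. Immediately after an alarm, $\omega_k=0$ and the mode is believed to be $b_{\rm in}$. Afterwards at most one false mode $b$ has positive mass on $\{a=0\}$. Bayes' rule gives

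$$
\frac{\omega'}{1-\omega'}=
\begin{cases}
\dfrac{\omega}{(1-\omega)(1-\rho(b))}&\text{after silence},\\[3mm]
\dfrac{\delta}{(1-\delta)(1-\vartheta)(1-\omega)\rho(b)}&\text{after a click}.
\end{cases} \tag{11}
$$

Condition on the last alarm having occurred $j$ cycles ago. Clicks in those $j$ cycles are independent and have probability $\delta/(1-\vartheta')\le2\delta$. In each example we find $J$ such that, for every $j\le J$, the conditional probability of $1-\omega_l\ge1/5$ is at least $1/2$. For $l>J+1$, this implies

$$
d_l\ge\frac1{10}\sum_{0\le j\le J}\vartheta'(1-\vartheta')^j\ge\frac1{10}\big(1-e^{-\varepsilon J/4}\big). \tag{12}
$$

### 5.2 The iterated logarithm

Let $L=\log^*(1/\delta)$ and $I=\max\{1,\lfloor L/3\rfloor\}\ge L/5$. Define

$$
K_I=1,\qquad K_i=8e^{IK_{i+1}}\quad(1\le i<I).
$$

We first check that $\delta K_1\le1/2$. This is immediate if $I=1$. Otherwise, let $t_0=1$ and $t_{j+1}=e^{t_j}$. We have $\max\{2,I\}\le t_I$, and $16e^{v^2}\le e^{e^v}$ for $v\ge e$. Induction gives $2K_{I-j}\le t_{I+2j}$. Hence $2K_1\le t_{L-1}<1/\delta$.

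Take false modes $b_1,\dots,b_I$, with $b_{\rm in}=b_1$ and $\rho(b_i)=\delta K_i$. Silence leaves a false mode unchanged, and a click sends $b_i$ to $b_{\min\{i+1,I\}}$. Set $J=I/(4\delta)$.

We claim that $\omega\le1/2$ during the first $J$ cycles after the last alarm, as long as fewer than $I$ clicks have occurred. Before the first click, $\omega=0$. If $\omega\le1/2$ before the $i$th click, where $i<I$, then (11) bounds the odds after it by $8/K_i=e^{-IK_{i+1}}$. The following silent cycles multiply the odds by at most

$$
e^{2\delta K_{i+1}J}=e^{IK_{i+1}/2}.
$$

The odds therefore stay below one, which proves the claim.

The conditional mean number of clicks in $j\le J$ cycles is at most $I/2$. By Markov's inequality, fewer than $I$ occur with probability at least $1/2$. Thus (12) gives

$$
\liminf_l d_l\ge c\min\{1,\varepsilon L/\delta\}. \tag{13}
$$

### 5.3 The quadratic term

Assume first that $\varepsilon\le\delta$, and put $I=\lceil8\delta/\vartheta\rceil\le17\delta/\varepsilon$. Take false modes $b_0,\dots,b_I$, with $b_{\rm in}=b_0$. The mode $b_0$ has click probability $1/2$. It stays fixed on silence and moves to $b_I$ on a click. For $i\ge1$, set $\rho(b_i)=0$ and let $b_i$ move to $b_{i-1}$.

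The filter now makes a second error in each cycle. On $\{a=0\}$, provided the false modes have positive mass, it replaces $\omega$ by $(\omega-\vartheta)_+$ and assigns the removed mass proportionally to them. The two errors together cost at most $2\vartheta=\varepsilon$.

Starting from $\omega=0$ in mode $b_0$, a click produces odds at most $8\delta$ by (11). Hence $\omega\le8\delta$ and $1-\omega\ge1/5$. During the next $I$ silent cycles, Bayes' rule leaves $\omega$ unchanged and the second error reduces it to zero. The false mode is then $b_0$ again.

Consequently $1-\omega\ge1/5$ until two clicks occur at most $I$ cycles apart. The conditional probability of such a pair in $j$ cycles is at most

$$
4jI\delta^2\le68j\delta^3/\varepsilon.
$$

We may therefore take $J=\varepsilon/(136\delta^3)$ in (12), obtaining

$$
\liminf_l d_l\ge c\min\{1,\varepsilon^2/\delta^3\}. \tag{14}
$$

For $\varepsilon>\delta$, the example with local error $\delta$ already gives a constant lower bound. Choosing the larger of (13) and (14) proves Theorem 4.8. ∎

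## 6 Discussion

Without observations, the Doeblin condition gives $d_k\le(1-\delta)d_{k-1}+\varepsilon$, and hence a long-run error of at most $\varepsilon/\delta$. Theorems 4.7 and 4.8 measure how much worse conditioning can make this. For $\varepsilon\le\delta^2$, the loss is only a factor of order $\log^*(1/\delta)$. Larger local errors can erase the mass supplied by regeneration before the data confirm it, and at $\varepsilon\asymp\delta^{3/2}$ the mean error can be of order one.

The example of Section 5.2 lies outside the scope of (2). Exact filters started in modes $g$ and $b_1$ remain mutually singular throughout any run of silent observations, and arbitrarily long runs occur almost surely. The examples also show why the error must be averaged: it equals one after every alarm, however small $\varepsilon$ is.

The results have several limits.

- They concern data generated by the model. They do not replace the pathwise bound (3) for arbitrary records or for target energies that are not negative log-likelihoods.
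- The universal constants are not optimized, and $1/\delta$ and $C_{\rm env}$ can grow exponentially with the dimension.
- The control error in (5) remains a residual, as in [1].
- The lower bound concerns all filters with a given local accuracy. A particular algorithm may do better.

## Appendix A. Deferred proofs

Fix $\delta$ and $\varepsilon>0$. A *configuration* consists of a model satisfying Assumption 4.5, an $\varepsilon$-accurate filter, and a probability law $\kappa$ for $X_0$. It is *$R$-covered* if $\kappa\le R\hat\pi_0$. For $R=\infty$ this imposes no condition.

Define

$$
D_m(R)=\sup\mathbb E^\kappa\mathrm{TV}(\Phi_{0\to m}\kappa,\hat\pi_m),
$$

where the supremum is over $R$-covered configurations. Set

$$
R_0=e^{40},\qquad m_*=\Big\lfloor\frac1{32R_0\varepsilon}\Big\rfloor,\qquad
T(R)=\sum_{m=0}^{m_*}\big(D_m(R)-\tfrac1{16}\big)_+.
$$

The function $T$ is finite and nondecreasing on $[1,\infty]$. Our aim is to prove $T(\infty)\le C\Lambda$.

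### A.1 Domination of regenerated mass

Use the splitting construction [14], writing $P_t=\delta\lambda_t+(1-\delta)Q_t$. Let $B_t$ be independent Bernoulli$(\delta)$ variables. Draw $X_t$ from $\lambda_t$ if $B_t=1$, and from $Q_t(X_{t-1},\cdot)$ otherwise.

Let $S_k=\max\{t\le k:B_t=1\}-1$, with $S_k=-\infty$ if there is no such $t$. For $0\le t<k$, the event $\{S_k=t\}$ is independent of $\mathcal F_t$ and has probability $\delta(1-\delta)^{k-1-t}$.

Let $M_t\in[0,\infty]$ be the likelihood ratio of $\hat{\mathbb P}$ to $\mathbb P^\kappa$ on $\mathcal F_t$, formed from their densities relative to their sum. Thus $M_0=1$ and

$$
\mathbb E^\kappa[M_t;A]=\hat{\mathbb P}(A\cap\{M_t<\infty\}),\qquad A\in\mathcal F_t. \tag{15}
$$

The process $M$ is a nonnegative supermartingale under $\mathbb P^\kappa$, and $1/M$ is one under $\hat{\mathbb P}$. By Ville's inequality, each exceeds a level $v$ with probability at most $1/v$ under the corresponding law.

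A *weight at time $k$* is a $[0,1]$-valued function $\chi$ of $(X_{0:k},Y_{1:k},B_{1:k})$. It defines the measure

$$
\Gamma[\chi](\varphi)=\mathbb E^\kappa[\chi\,\varphi(Y_{1:k},X_k)].
$$

For a measure $q$ on records, write $q\otimes\hat\pi_k=q(dy_{1:k})\hat\pi_k(dx)$.

**Lemma A.1.** For any configuration, $k\ge1$ and $v\ge1$, define

$$
\chi_{k,v}=\min\{1,vM_{S_k}\}\ \text{ on }\{S_k\ge0\},\qquad\chi_{k,v}=0\ \text{ otherwise}.
$$

There are nonnegative measures $q,r$ with

$$
\Gamma[\chi_{k,v}]\le q\otimes\hat\pi_k+r,\qquad|q|\le1+\log v,\qquad|r|\le k\varepsilon(1+\log v).
$$

*Proof.* Put $w_t=\min\{v,\max_{i\le t}1/M_i\}$. This process is adapted and nondecreasing, and $M_tw_t\ge\min\{1,vM_t\}$. Ville's inequality gives

$$
\hat{\mathbb E}w_t\le1+\int_1^v\frac{du}u=1+\log v.
$$

Define

$$
\Sigma_t(\varphi)=\mathbb E^\kappa[M_{S_t}w_{S_t}\varphi(Y_{1:t},X_t);\,S_t\ge0].
$$

We prove by induction that $\Sigma_t\le w_t\hat\Gamma_t+r_t$ with $|r_t|\le t\varepsilon(1+\log v)$. This holds at $t=0$, where $\Sigma_0=0$.

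Let $\mathsf P,\mathsf Q,\mathsf L$ be the Markov kernels that extend $(y_{1:t},x_t)$ to $(y_{1:t+1},x_{t+1})$, using respectively $P_{t+1},Q_{t+1},\lambda_{t+1}$ and then $G_{t+1}$. The kernel $\mathsf L$ ignores $x_t$. Splitting according to $B_{t+1}$ and using (15), we obtain

$$
\Sigma_{t+1}\le(1-\delta)\Sigma_t\mathsf Q+\delta(w_t\hat\Gamma_t)\mathsf L
\le(w_t\hat\Gamma_t)\mathsf P+(1-\delta)r_t\mathsf Q.
$$

Moreover,

$$
(w_t\hat\Gamma_t)\mathsf P=(w_t\hat{\mathbb P})\otimes\Phi_{t+1}\hat\pi_t
\le w_{t+1}\hat\Gamma_{t+1}+(w_t\hat{\mathbb P})\otimes(\Phi_{t+1}\hat\pi_t-\hat\pi_{t+1})_+.
$$

The last measure has mass $\hat{\mathbb E}[w_te_{t+1}]\le\varepsilon(1+\log v)$. This completes the induction. Since $\Gamma[\chi_{k,v}]\le\Sigma_k$, we may take $q=w_k\hat{\mathbb P}$. ∎

### A.2 A restart inequality

**Lemma A.2.** Fix $R\in[1,\infty]$, $R'\in[1,\infty)$, times $k_1\le\dots\le k_I$ and numbers $a_i\ge0$. Suppose that every $R$-covered configuration admits weights $\chi_i$ at times $k_i$, with $\sum_i\chi_i\le1$, such that whenever $a_i>0$ there are nonnegative measures $q_i,r_i$ satisfying

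$$
\Gamma[\chi_i]\le q_i\otimes\hat\pi_{k_i}+r_i,\qquad
\mathbb E^\kappa\chi_i-|r_i|-|q_i|/R'\ge a_i.
$$

Then, with $a=\sum_i a_i$,

$$
T(R)\le\sum_i a_ik_i+(1-a)k_I+aT(R')+(1-a)T(\infty). \tag{16}
$$

*Proof.* Fix $i$ with $a_i>0$. The measure $\Gamma[\chi_i]\wedge(q_i\otimes\hat\pi_{k_i})$ has mass at least $\mathbb E^\kappa\chi_i-|r_i|$. Disintegrate it as

$$
\psi(y)\,q_i(dy)\,\kappa_y(dx),
$$

where $\kappa_y$ is a probability measure and $\psi(y)\kappa_y\le\hat\pi_{k_i}$ for $q_i$-almost every record $y$.

Discard the records with $\psi(y)<1/R'$. This removes mass at most $|q_i|/R'$, and the remaining conditional laws satisfy $\kappa_y\le R'\hat\pi_{k_i}$. Scale the remaining measure down to mass exactly $a_i$. Multiplying $\chi_i$ by the density of this measure relative to $\Gamma[\chi_i]$ gives a weight $\chi_i'\le\chi_i$ that represents it.

Put $\chi_i'=0$ if $a_i=0$. The remainder $\chi'_0=1-\sum_{i\ge1}\chi'_i$ is a weight at time $k_I$ with mean $1-a$.

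Now use the identity

$$
\mathbb E^\kappa\mathrm{TV}(\Phi_{0\to m}\kappa,\hat\pi_m)
=\sup_{0\le\varphi\le1}\mathbb E^\kappa\Big[\varphi(Y_{1:m},X_m)-\int\varphi(Y_{1:m},x)\hat\pi_m(dx)\Big],
$$

and split the expectation with the weights $\chi_i'$. For $i\ge1$, the Markov property shows that, under $\chi_i'\mathbb P^\kappa$ and given $Y_{1:k_i}$, the continuation is an $R'$-covered configuration. The remainder gives an unrestricted configuration at time $k_I$. With the convention $D_j=1$ for $j<0$, we conclude that

$$
D_m(R)\le\sum_i a_iD_{m-k_i}(R')+(1-a)D_{m-k_I}(\infty).
$$

Subtract $1/16$, use convexity of the positive part, and sum over $0\le m\le m_*$. ∎

### A.3 Proof of Proposition 4.6

Write $L=\log^*(1/\delta)$ and $h=\lceil1/\delta\rceil$. Then

$$
h\le2/\delta,\qquad(1-\delta)^{h-1}\ge1/4,\qquad\beta:=(1-\delta)^h\le1/e.
$$

Since $\varepsilon^2/\delta^3\le\Lambda\varepsilon\le c$, we may assume $\varepsilon\le c_0\delta^{3/2}$ for a universal $c_0\le1/64$, as small as required below.

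**Step 1: bounded covering factor.** We use the relative-entropy argument of [10]. Convexity and data processing give

$$
D_{\rm KL}(\mu P_t\|\nu P_t)\le(1-\delta)D_{\rm KL}(\mu\|\nu).
$$

By the chain rule, conditioning does not increase relative entropy in expectation under its first argument. For an $R_0$-covered configuration, it follows that

$$
\mathbb E^\kappa D_{\rm KL}(\Phi_{0\to m}\kappa\,\|\,\Phi_{0\to m}\hat\pi_0)\le(1-\delta)^m\log R_0.
$$

Pinsker's inequality and (7) give $D_m(R_0)\le\sqrt{20}\,(1-\delta)^{m/2}+2R_0m\varepsilon$. The last term is at most $1/16$ for $m\le m_*$. Hence

$$
T(R_0)\le C/\delta. \tag{17}
$$

**Step 2: the first regeneration.** Apply Lemma A.1 with $k=v=1$. Here $\chi_{1,1}=B_1$, $|q|\le1$ and $|r|\le\varepsilon\le\delta/4$. Lemma A.2 applies with $R=\infty$, $R'=4/\delta$ and $a=\delta/2$. Rearranging (16) yields

$$
T(\infty)\le2/\delta+T(4/\delta). \tag{18}
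$$

**Step 3: reaching the scale $\delta/\varepsilon$.** Put

$$
R_1=\min\Big\{\frac4\delta,\frac\delta{64\varepsilon}\Big\},\qquad
p=\min\Big\{\frac14,\frac{2^{-15}\delta^2}\varepsilon\Big\}.
$$

We claim that

$$
T(4/\delta)\le h+pT(R_1)+(1-p)T(\infty). \tag{19}
$$

If $R_1=4/\delta$, this follows from monotonicity. Otherwise $R_1=\delta/(64\varepsilon)$. Take an $R$-covered configuration with $R=4/\delta$, and define

$$
A_t=\Big\{\max_{i\le t}M_i\le4\Big\},\qquad\Theta=\sum_{t=0}^{h-1}\hat{\mathbb P}(A_t).
$$

*Suppose $R\varepsilon\Theta\le2^{-8}$.* Take $\chi=1_{A_h}$. Ville's inequality gives $\mathbb E^\kappa\chi\ge3/4$. By the covering condition and (6),

$$
\Gamma[\chi]\le q\otimes\hat\pi_h+r,\qquad q=R\,1_{A_h}\hat{\mathbb P},\qquad|r|\le2^{-8}.
$$

Since the events $A_t$ decrease,

$$
|q|\le R\Theta/h\le2^{-8}\delta/\varepsilon=R_1/4.
$$

Thus $\mathbb E^\kappa\chi-|r|-|q|/R_1\ge1/4\ge p$.

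*Suppose $R\varepsilon\Theta>2^{-8}$.* Take $\chi=\chi_{h,1}$. We have $\min\{1,M_t\}\ge M_t1_{A_t}/4$. Independence of $\{S_h=t\}$ from $\mathcal F_t$, together with (15), gives

$$
\mathbb E^\kappa\chi\ge\frac\delta4\sum_{t<h}\mathbb E^\kappa\min\{1,M_t\}\ge\frac{\delta\Theta}{16}\ge\frac{2^{-14}\delta^2}\varepsilon.
$$

The measures from Lemma A.1 satisfy

$$
|r|+|q|/R_1\le66\varepsilon/\delta\le2^{-15}\delta^2/\varepsilon,
$$

provided $66c_0^2\le2^{-15}$. Again $\mathbb E^\kappa\chi-|r|-|q|/R_1\ge p$.

Every configuration falls into one of the two cases, so Lemma A.2 proves (19).

**Step 4: from $R$ to $(\log R)^3$.** Take an $R$-covered configuration with $R_0\le R<\infty$, and put $R'=(\log R)^3$. By (15), $\hat{\mathbb P}(M_t<R^{-2})\le R^{-2}$. The covering condition and (7) therefore imply

$$
\mathbb P^\kappa(M_t<R^{-2})\le1/R+t\varepsilon R. \tag{20}
$$

Let $E_i$ be the event that the first regeneration occurs in $((i-1)h,ih]$. These events are disjoint and have probabilities $p_i=\beta^{i-1}(1-\beta)$. Set

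$$
k_i=ih,\qquad\chi_i=1_{E_i}\,\chi_{k_i,R^2}.
$$

Independence of $\{S_{k_i}=t\}$ from $\mathcal F_t$ and (20) give

$$
\mathbb E^\kappa\chi_i\ge p_i-\sum_{0\le t<k_i}\mathbb P^\kappa(S_{k_i}=t)\,\mathbb P^\kappa(M_t<R^{-2})\ge p_i-\frac1R-k_i\varepsilon R.
$$

Since $\chi_i\le\chi_{k_i,R^2}$, Lemma A.1 supplies measures with $|q_i|\le3\log R$ and $|r_i|\le k_i\varepsilon R$. Thus Lemma A.2 applies, for any number $I$ of blocks, with

$$
a_i=\Big(p_i-\frac4{(\log R)^2}-\frac{4i\varepsilon R}\delta\Big)_+, \tag{21}
$$

or with smaller nonnegative values. We use this in two ways.

First suppose $R_1>R_0$, and take $R=R_1$ and $I=1$. Since $4\varepsilon R_1/\delta\le1/16$, the value in (21) is at least $1/2$. With $R_2=(\log R_1)^3$, we obtain

$$
T(R_1)\le h+\tfrac12T(R_2)+\tfrac12T(\infty). \tag{22}
$$

Next let $R_0\le R\le(\log(4/\delta))^3$, and take $I=\lceil\log R\rceil\le2\log R$. Then

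$$
1-a\le\frac1R+\frac8{\log R}+16c_0\sqrt\delta\,R(\log R)^2\le\frac{10}{\log R}.
$$

The last inequality holds for small $c_0$, because $(\log R)^3\le R$ and $\sqrt\delta\,(\log(4/\delta))^6$ is bounded. Also $\sum_i a_ik_i\le h/(1-\beta)\le2h$ and $(1-a)k_I\le20h$. Consequently,

$$
T(R)\le22h+T\big((\log R)^3\big)+\frac{10}{\log R}\,T(\infty). \tag{23}
$$

**Step 5: iteration.** Suppose $R_1>R_0$, and set $R_{j+1}=(\log R_j)^3$ for as long as $R_j>R_0$. At each step $\log R_{j+1}\le\frac12\log R_j$, so

$$
\sum_{j:R_j>R_0}\frac{10}{\log R_j}\le\frac{20}{\log R_0}=\frac12.
$$

Whenever $R_{j+1}>R_0$, we also have $R_{j+2}\le\log R_j$, because $(3\log v)^3\le v$ for $v\ge e^{40/3}$. Since $R_1\le4/\delta$, the iteration has at most $CL$ steps.

Apply (23) for $j\ge2$ and finish with (17). This gives $T(R_2)\le CL/\delta+\frac12T(\infty)$. By (22),

$$
T(R_1)\le CL/\delta+\tfrac34T(\infty). \tag{24}
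$$

If $R_1\le R_0$, then (24) follows directly from (17).

Combining (18), (19) and (24), we find

$$
T(\infty)\le\frac4\delta+\frac{CpL}\delta+\Big(1-\frac p4\Big)T(\infty).
$$

As $T(\infty)$ is finite, it follows that

$$
T(\infty)\le\frac C\delta\Big(L+\frac1p\Big)\le C_1\Lambda
$$

for a universal $C_1$.

Finally, let $\bar m=\lceil16C_1\Lambda\rceil$. If $\Lambda\varepsilon\le c$ with $c$ small enough, then $\bar m\le m_*$. Some $m\in\{1,\dots,\bar m\}$ must therefore satisfy

$$
D_m(\infty)\le\frac1{16}+\frac{T(\infty)}{\bar m}\le\frac18.
$$

The supremum defining $D_m(\infty)$ includes every restart of the given filter and every exact filter started from an arbitrary law. Both inequalities in (8) follow. ∎
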